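# Optimal Error Certificates for Neural KKL Observers and the Cost of the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berin-Costain, Wang, Morris and Liu bound the ultimate error of a learned Kazantzis–Kravaris/Luenberger (KKL) observer under bounded noise in terms of a PDE residual, a Lipschitz constant and a reconstruction error. We ask how small such a certificate can be when the filter, its order and both learned maps are free. For smooth autonomous systems on a compact forward-invariant set, we find the optimum of a sharper quadratic Lyapunov certificate exactly, and that of theirs within a factor of two. The optimum can be far above the achievable error. For each noise level $0<\bar v\le 1/2$ there is a cubic oscillator on the unit disc for which no certificate of this form with a Euclidean latent norm is below $1$, while the maximum norm certifies any bound above $3\bar v$ in each coordinate. In general, a family of latent norms either suffers such a gap or certifies, on every system and to any tolerance, the least concave majorant of the componentwise minimax error. The second case occurs exactly when the family contains almost isometric copies of the maximum norm in every dimension.

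## I. Introduction

An observer can support a safety argument only if its error is bounded in advance. A KKL observer passes the measured output through a stable linear filter and recovers the state from the filter state by a static map. Error bounds for learned observers of this type have recently become computable, and this paper studies how good they can be.

The construction goes back to Luenberger [1] and Kazantzis and Kravaris [2]. Kreisselmeier and Engel [3] related it to exponentially weighted past outputs, and Andrieu and Praly [4] proved a general existence theorem. The required maps are now commonly learned [5], [6]. Sensitivity to noise has been addressed through gain tuning [7], Lipschitz-bounded networks [8] and nonlinear filters [9], [10].

Berin-Costain et al. [11] combine a quadratic Lyapunov function with three quantities that a neural network verifier can bound. A later paper [12] removes the residual by feedback and proves a local input-to-state estimate. These are upper bounds for a given observer. They do not say whether a poor certificate is caused by the training, the filter or the form of the bound. The closest negative result we know concerns a fixed linear system, whose invariant-ellipsoid bound [13] can greatly exceed its peak-to-peak gain [14]. That leaves open the possibility of changing the filter or computing its gain exactly.

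We optimize over all filters and all learned maps, for smooth autonomous systems on a compact forward-invariant set. Proposition 1 expresses the best quadratic Lyapunov certificate through a mean-square distance between past outputs. It also determines the best value of the bound in [11] within a factor of two. Proposition 3 gives planar oscillators on which every Euclidean certificate is far above the achievable error, even with exact filter gains. Propositions 2 and 4 identify exactly which families of latent norms remove this loss. Proposition 5 gives the order of the best certificate for the reverse Duffing benchmark of [11].

The observers that approach these optima may have large order. We make no claim about network size or verification cost.

## II. Preliminaries

### A. Learned KKL Observers and Their Certificates

Let $\|\cdot\|$ denote the Euclidean norm, and consider
$$
\dot x=f(x),\qquad y=h(x)+v(t),\qquad \|v(t)\|\le\bar v, \tag{1}
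$$
with $x\in\mathbb R^{n_x}$, $y\in\mathbb R^{n_y}$ and measurable $v$. The following assumption holds throughout.

**Assumption 1.** The initial state lies in a nonempty, compact, forward-invariant set $\mathcal X$, and $f,h$ are smooth near $\mathcal X$.

After multiplication by a cutoff equal to one near $\mathcal X$, we may take $f$ and $h$ smooth and compactly supported on $\mathbb R^{n_x}$. The flow $\varphi_t$ is then complete.

A *design* consists of an order $n_z$, a Hurwitz matrix $A$, a matrix $B\ne0$, a $C^1$ encoder $\hat{\mathcal T}$ from a neighbourhood of $\mathcal X$ to $\mathbb R^{n_z}$, and a Lipschitz decoder $\hat{\mathcal T}^*:\mathbb R^{n_z}\to\mathbb R^{n_x}$. The observer is
$$
\dot{\hat z}=A\hat z+By,\qquad \hat x=\hat{\mathcal T}^*(\hat z),
$$
and its residual is $\mathcal R=\frac{\partial\hat{\mathcal T}}{\partial x}f-A\hat{\mathcal T}-Bh$.

Given a *latent norm* $N$ on $\mathbb R^{n_z}$, let $\mathcal L$ be the Lipschitz constant of the decoder, and put
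$$
\bar{\mathcal R}=\sup_{\mathcal X}N(\mathcal R),\qquad 
\mathcal E=\sup_{x\in\mathcal X}\|\hat{\mathcal T}^*(\hat{\mathcal T}(x))-x\|.
$$
Write $\Phi_Bv=\int_0^\infty e^{At}Bv(t)\,dt$. The exact gains of the filter are
$$
\gamma_B=\sup_{\|v(\cdot)\|\le1}N(\Phi_Bv),\qquad 
\gamma_I=\sup_{N(r(\cdot))\le1}N(\Phi_Ir).
$$
The error $e_z=\hat z-\hat{\mathcal T}(x)$ obeys $\dot e_z=Ae_z-\mathcal R(x)+Bv$. Hence $\|\hat x(t)-x(t)\|$ is at most
$$
\mathcal C_N:=\mathcal E+\mathcal L(\gamma_I\bar{\mathcal R}+\gamma_B\bar v) \tag{2}
$$
plus a term that decays exponentially, uniformly in $x(0)$ and $v$. We call (2) *componentwise* when $\mathcal E$ and $\mathcal L$ are computed with $\|\cdot\|_\infty$ on $\mathbb R^{n_x}$. It then bounds $\|\hat x-x\|_\infty$.

The certificate of [11, Prop. 3] takes $N=\|\cdot\|$ and $P,Q\succ0$ with $PA+A^\top P=-Q$. It is
$$
\mathcal C_0:=\mathcal E+\mathcal L\kappa\bigl(\|Q^{-1/2}P\|\bar{\mathcal R}+\|Q^{-1/2}PB\|\bar v\bigr),\qquad
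\kappa^2=\frac{4\lambda_{\max}(P)}{\lambda_{\min}(Q)\lambda_{\min}(P)}. \tag{3}
$$

An intermediate certificate uses the invariant-ellipsoid inequality [13]
$$
PA+A^\top P+2\mu P+\frac{PBB^\top P}{2\mu\gamma^2}\preceq0,\qquad P\succeq I, \tag{4}
$$
where $\mu,\gamma>0$. If (4) holds and $N=\|\cdot\|$, we call
$$
\mathcal E+\mathcal L(\gamma_I\bar{\mathcal R}+\gamma\bar v) \tag{5}
$$
a *quadratic certificate of rate $\mu$*.

### B. Past Outputs and Extension Results

Let $\mathcal A=\bigcap_{t\ge0}\varphi_t(\mathcal X)$. This is the set of states whose whole past lies in $\mathcal X$. The sets $\varphi_t(\mathcal X)$ are compact and nested, so they eventually lie in any neighbourhood of $\mathcal A$.

The past output of $x$ is $Y_x(t)=h(\varphi_{-t}(x))$, $t\ge0$. On $\mathcal A$ define
$$
d_\mu(x,x')^2=2\mu\int_0^\infty e^{-2\mu t}\|Y_x-Y_{x'}\|^2dt,\qquad 
d_\infty(x,x')=\sup_{t\ge0}\|Y_x(t)-Y_{x'}(t)\|.
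$$
For $0<\mu<\infty$, let
$$
K_\mu(\bar v)=\inf_\psi\Bigl\{\sup_{x\in\mathcal A}\|\psi(x)-x\|+\bar v\operatorname{Lip}_{d_\mu}(\psi)\Bigr\},\qquad K=\inf_{\mu}K_\mu, \tag{6}
$$
where $\psi:\mathcal A\to\mathbb R^{n_x}$ ranges over the $d_\mu$-Lipschitz maps. For $0<\mu\le\infty$ and $s\ge0$, define the observability modulus
$$
\omega_\mu(s)=\tfrac12\sup\{\|x-x'\|_\infty:\ x,x'\in\mathcal A,\ d_\mu(x,x')\le2s\}.
$$
We write $\operatorname{cav}g$ for the least concave majorant of a function $g$ on $[0,\infty)$.

**Theorem 1** (Kirszbraun, McShane; see [15, Ch. 1]). *A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. The same holds for a map from a subset of any metric space into $(\mathbb R^n,\|\cdot\|_\infty)$.*

The next lemma is the classical relation between Lipschitz approximation and concave moduli (see [16]).

**Lemma 1.** *For $\bar v>0$, $\ \operatorname{cav}\omega_\mu(\bar v)\le K_\mu(\bar v)\le\sqrt{n_x}\operatorname{cav}\omega_\mu(\bar v)$.*

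*Proof.* If $\psi$ has error $E$ and Lipschitz constant $L$, then
$$
\|x-x'\|_\infty\le2E+Ld_\mu(x,x')\qquad(x,x'\in\mathcal A). \tag{7}
$$
Thus $\omega_\mu(s)\le E+Ls$ for all $s$, which gives the first inequality.

Conversely, let $E+Ls$ be a supporting line of $\operatorname{cav}\omega_\mu$ at $\bar v$. Then $E,L\ge0$ and (7) holds. The function $\psi_i(x)=E+\inf_{x'\in\mathcal A}\{x_i'+Ld_\mu(x,x')\}$ is $L$-Lipschitz and within $E$ of $x_i$. ∎

**Remark 1.** In the arXiv version of [11], $\mathcal L$ is taken on $\hat{\mathcal T}(\mathcal X)$ only. The error bound needs it on a set that also contains $\hat z(t)$. By Theorem 1, the infimum of (3) over designs is the same under either convention.

## III. Optimal Estimation Error Certificate

### A. Constraints on Every Design

On $\mathcal A$, the residual ties the encoder to a linear function of the past output.

**Lemma 2.** *For every design, every latent norm and every $x\in\mathcal A$,*
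$$
N(\hat{\mathcal T}(x)-\Phi_BY_x)\le\gamma_I\bar{\mathcal R}.
$$

*Proof.* The backward orbit stays in $\mathcal X$, and variation of constants gives
$$
\hat{\mathcal T}(x)=e^{As}\hat{\mathcal T}(\varphi_{-s}x)+\int_0^se^{At}\bigl(BY_x(t)+\mathcal R(\varphi_{-t}x)\bigr)dt.
$$
Let $s\to\infty$. ∎

**Lemma 3.** *If (4) holds, then every bounded $v$ satisfies*
$$
\|\Phi_Bv\|^2\le\gamma^2\,2\mu\int_0^\infty e^{-2\mu t}\|v(t)\|^2dt. \tag{8}
$$
*In particular, (5) is at least $\mathcal C_{\|\cdot\|}$. Moreover, $\mathcal C_0$ is at least a quadratic certificate of rate $\mu=\lambda_{\min}(Q)/(4\lambda_{\max}(P))$ for the same design.*

*Proof.* Along $\dot z=Az+Bu$, the function $W=z^\top Pz$ satisfies
$$
\dot W\le-2\mu W-\frac{\|B^\top Pz\|^2}{2\mu\gamma^2}+2z^\top PBu\le-2\mu W+2\mu\gamma^2\|u\|^2 .
$$
Take $u(t)=v(-t)$ and $z(-s)=0$, integrate up to time zero, and let $s\to\infty$. This proves (8), and hence $\gamma_B\le\gamma$.

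For $P,Q$ as in (3), put $b=\|Q^{-1/2}PB\|$. Then $Q/2\succeq2\mu P$ and $Q/2\succeq PBB^\top P/(2b^2)$. Adding these shows that $P/\lambda_{\min}(P)$ satisfies (4) with
$$
\gamma=b/\sqrt{\mu\lambda_{\min}(P)}=\kappa b.
$$
The same argument with $I$ in place of $B$ gives $\gamma_I\le\kappa\|Q^{-1/2}P\|$. ∎

### B. Delay-Line Observers

We now construct matching designs. Storing the past in a filter followed by a static map is standard [3], [17], and the cascade used below is the gamma memory of [18].

The additional difficulty is that $\mathcal E$ and $\bar{\mathcal R}$ are taken over all of $\mathcal X$, while states outside $\mathcal A$ need not be distinguishable. We handle this with a second, unforced delay line. In it the encoder stores the *future* of the trajectory until it nears $\mathcal A$.

Fix $p\in\{2,\infty\}$ and $\mu,\tau>0$. Put $c_2=\sqrt{2\mu}$, $c_\infty=1$ and $\mathcal H=L^p([0,\tau];\mathbb R^{n_y})$. Let $G(x)\in\mathcal H$ be the function $t\mapsto c_pe^{-\mu t}Y_x(t)$.

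**Lemma 4.** *Measure state errors in $\|\cdot\|_p$. Suppose $\Psi:\mathcal H\to\mathbb R^{n_x}$ is $L$-Lipschitz and $\|\Psi(G(x))-x\|_p\le E$ on $\mathcal A$. For every $\varepsilon>0$ there are $A$, $B$, a latent norm, a decoder and a sequence of smooth encoders with*
$$
\gamma_B\le1,\qquad\mathcal L\le L+\varepsilon,\qquad\mathcal E\le E+3\varepsilon,\qquad\bar{\mathcal R}\to0 .
$$
*If $p=2$, the latent norm is Euclidean and (4) holds with $P=I$ and $\gamma=1$.*

*Proof.* *Step 1: the transient correction.* The map $g(x)=x-\Psi(G(x))$ is continuous. Take a smooth $\tilde g$ within $\varepsilon$ of $g$ on $\mathcal X$. Multiply it by a smooth cutoff with values in $[0,1]$ that vanishes near $\mathcal A$ and equals one on $\mathcal X\cap\{\|g\|_p\ge E+\varepsilon\}$. The product $\chi$ satisfies $\|g-\chi\|_p\le E+\varepsilon$ on $\mathcal X$.

Choose $\tau'>0$ such that $\chi(\varphi_tx)=0$ for $x\in\mathcal X$ and $t\ge\tau'$. Define
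$$
a(t,x)=c_pe^{-\mu t}h(\varphi_{-t}x),\qquad b(t,x)=e^{\mu t}\chi(\varphi_tx).
$$
Then
$$
\frac{\partial a}{\partial x}f=-\mu a-\partial_ta,\qquad\frac{\partial b}{\partial x}f=-\mu b+\partial_tb. \tag{9}
$$
Choose $\sigma\in(0,\tau')$ with $\|b(t,x)-\chi(x)\|\le\varepsilon$ on $[0,\sigma]\times\mathcal X$, and put $\Lambda=1/(\varepsilon\sigma^{1/p})$. All of these choices are independent of the step size introduced next.

*Step 2: the filter.* For a large integer $J$, let $\delta=\tau/J$ and $J'=\lceil\tau'/\delta\rceil$. The latent state is $\zeta=(z_1,\dots,z_J,w_0,\dots,w_{J'})$, with dynamics
$$
\dot z_j=-\mu z_j+\frac{z_{j-1}-z_j}{\delta},\qquad 
\dot w_j=-\mu w_j+\frac{w_{j+1}-w_j}{\delta},
$$
where $z_0:=c_p\delta^{1/p}y$ and $w_{J'+1}:=0$. Let $N$ be the $\ell^p$ norm of the Euclidean norms of the blocks. We have $A=-\mu I+(S-I)/\delta$ for a shift $S$ of norm at most one. Hence $e^{At}$ has norm at most $e^{-\mu t}$.

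If $p=\infty$, each stage $z_{j-1}\mapsto z_j$ is convolution with a positive kernel of mass less than one, so $\gamma_B\le1$.

If $p=2$, sum the inequalities $2z_j^\top(z_{j-1}-z_j)\le\|z_{j-1}\|^2-\|z_j\|^2$ and their analogues for $w$. This gives
$$
2\zeta^\top(A\zeta+By)\le-2\mu\|\zeta\|^2+2\mu\|y\|^2 .
$$
Setting $y=B^\top\zeta/(2\mu)$ yields (4) with $P=I$ and $\gamma=1$. Then $\gamma_B\le1$ by Lemma 3.

*Step 3: the two maps.* Define the encoder $\hat{\mathcal T}$ by
$$
z_j=\delta^{1/p}a(j\delta,x),\qquad w_j=\Lambda\delta^{1/p}b(j\delta,x).
$$
On $\mathcal X$, with $y=h(x)$, these formulas also give the prescribed values of $z_0$ and $w_{J'+1}$. By (9) and Taylor's theorem, each of the $O(1/\delta)$ blocks of the residual is $O(\delta^{1+1/p})$. Thus $\bar{\mathcal R}=O(\delta)$.

Let $\bar z\in\mathcal H$ equal $\delta^{-1/p}z_j$ on $((j-1)\delta,j\delta]$. With $M=\lceil\sigma/\delta\rceil$, define
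$$
\hat{\mathcal T}^*(\zeta)=\Psi(\bar z)+\frac1{\Lambda\delta^{1/p}M}\sum_{j=0}^{M-1}w_j .
$$
The map $z\mapsto\bar z$ is an isometry. By Hölder's inequality, the second term has Lipschitz constant at most $1/(\Lambda(M\delta)^{1/p})\le\varepsilon$. Hence $\mathcal L\le L+\varepsilon$.

At $\zeta=\hat{\mathcal T}(x)$, the first term is $\Psi(G(x))+O(\delta)$ and the second is within $\varepsilon$ of $\chi(x)$. Hence $\mathcal E\le E+2\varepsilon+O(\delta)$.

*Step 4: removing the residual.* Multiply $\mathcal R$ by a cutoff to obtain a smooth $\tilde{\mathcal R}$ that equals $\mathcal R$ on $\mathcal X$ and satisfies $N(\tilde{\mathcal R})\le\bar{\mathcal R}+\delta$ everywhere. Put
$$
\hat{\mathcal T}_s(x)=\hat{\mathcal T}(x)-\int_0^se^{At}\tilde{\mathcal R}(\varphi_{-t}x)\,dt .
$$
Integration by parts shows that its residual on $\mathcal X$ is $e^{As}\tilde{\mathcal R}(\varphi_{-s}x)$. Also $N(\hat{\mathcal T}_s-\hat{\mathcal T})\le(\bar{\mathcal R}+\delta)/\mu=O(\delta)$, uniformly in $s$. Fix $\delta$ so small that every $\hat{\mathcal T}_s$ has $\mathcal E\le E+3\varepsilon$, and let $s\to\infty$. ∎

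### C. Quadratic Lyapunov Certificates

**Proposition 1.** *Under Assumption 1, for every $\mu>0$ and $\bar v\ge0$, the infimum of the quadratic certificates of rate $\mu$, over designs of all orders, equals $K_\mu(\bar v)$. The infimum of (3) over all designs and all $P,Q$ satisfies*
$$
K(\bar v)\le\inf\mathcal C_0\le K(2\bar v)\le2K(\bar v). \tag{10}
$$

*Proof.* Given a design satisfying (4), put $\psi(x)=\hat{\mathcal T}^*(\Phi_BY_x)$. By Lemma 2, $\|\psi(x)-x\|\le\mathcal E+\mathcal L\gamma_I\bar{\mathcal R}$ on $\mathcal A$. By (8), $\operatorname{Lip}_{d_\mu}(\psi)\le\mathcal L\gamma$. So (5) is at least $K_\mu(\bar v)$, and Lemma 3 gives $\mathcal C_0\ge K(\bar v)$.

Conversely, let $\psi$ have error $E$ and $d_\mu$-Lipschitz constant $L$. It is an $L$-Lipschitz function of $\sqrt{2\mu}\,e^{-\mu t}Y_x(t)\in L^2(0,\infty)$. Extend it to a map $\Psi$ on that space by Theorem 1. Truncating its argument to $[0,\tau]$ increases the error by at most $Le^{-\mu\tau}\sup\|h\|$. Lemma 4 with $p=2$ and large $\tau$ therefore gives quadratic certificates below any number larger than $E+L\bar v$.

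For these designs, take $P=I$ in (3). Then $Q\succeq2\mu I+BB^\top/(2\mu)$, so
$$
\kappa\le2/\sqrt{2\mu},\qquad\|Q^{-1/2}B\|\le\sqrt{2\mu}.
$$
The coefficient of $\mathcal L\bar v$ is thus at most two. Since $\bar{\mathcal R}\to0$, we obtain $\inf\mathcal C_0\le E+2L\bar v$. Taking the infimum over $\psi$ and $\mu$ gives $K(2\bar v)$. The last inequality in (10) follows from (6). ∎

**Remark 2.** The infimum of (3) does not change if $(A,B)$ must be controllable. Controllable pairs are dense, and (3) is continuous in $(A,B)$ when $P$ and the two maps are fixed.

It also does not change if both maps must be $\tanh$ networks, with $\mathcal L$ taken on a ball large enough to contain the ultimate latent states in its interior. Mollification does not increase $\mathcal L$, and such networks are dense in $C^1$ on compact sets [19].

**Remark 3.** At $\bar v=0$, the bound of [11] can be made arbitrarily small exactly when distinct points of $\mathcal A$ have distinct past outputs. Necessity is clear from (6). For sufficiency, compactness gives $\omega_\mu(s)\to0$ as $s\to0$, so $K_\mu(0)\le K_\mu(s)\to0$ by Lemma 1. No distinguishability is needed on $\mathcal X\setminus\mathcal A$.

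**Remark 4.** The usual certificate for a globally contracting nonlinear filter is no better. Suppose $F$ is locally Lipschitz and, with $\lambda>0$, satisfies
$$
(z-z')^\top\bigl(F(z,y)-F(z',y')\bigr)\le-\lambda\|z-z'\|^2+\ell\|z-z'\|\|y-y'\|
$$
for all arguments. For the filter $\dot{\hat z}=F(\hat z,y)$, with residual $\frac{\partial\hat{\mathcal T}}{\partial x}f-F(\hat{\mathcal T},h)$, that certificate is $\mathcal E+\mathcal L(\bar{\mathcal R}+\ell\bar v)/\lambda$.

For $x\in\mathcal A$, start the filter from $\hat{\mathcal T}(\varphi_{-s}x)$ at time $-s$ and drive it by the output along that orbit. It stays within $\bar{\mathcal R}/\lambda$ of the encoded orbit, so by contraction its value at time zero has a limit $Z(x)$ as $s\to\infty$. Moreover,
$$
\|Z(x)-Z(x')\|\le\ell\int_0^\infty e^{-\lambda t}\|Y_x-Y_{x'}\|\,dt\le\frac\ell\lambda\,d_{\lambda/2}(x,x').
$$
Taking $\psi=\hat{\mathcal T}^*\circ Z$ shows that the certificate is at least $K_{\lambda/2}(\bar v)$. This argument does not cover the local guarantee of [12], which assumes contraction only in a tube.

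### D. Other Latent Norms

The natural benchmark for any certificate is the minimax error
$$
e^*(\bar v)=\inf\ \limsup_{t\to\infty}\ \sup_{x(0)\in\mathcal X,\ \|v(\cdot)\|\le\bar v}\|\hat x(t)-x(t)\|_\infty,
$$
where the infimum is over all causal estimators.

The two-point argument of optimal recovery [20] gives
$$
e^*\ge\omega_\infty. \tag{11}
$$
Indeed, let $d_\infty(x,x')\le2\bar v$ and fix $t$. The trajectories from $\varphi_{-t}x$ and $\varphi_{-t}x'$ can both produce the average of their two outputs on $[0,t]$. On one of them, the error at time $t$ is at least $\|x-x'\|_\infty/2$.

Let $\mathcal N$ be a nonempty family of norms on finite-dimensional spaces. Write $\mathcal C^*_{\mathcal N}(\bar v)$ for the infimum of the componentwise certificate (2) over all $N\in\mathcal N$ and all designs on the corresponding space.

We say that $\mathcal N$ *contains cubes* if, for every $m$ and $\varepsilon\in(0,1)$, there are $N\in\mathcal N$ and a linear map $U$ with
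$$
(1-\varepsilon)\|a\|_\infty\le N(Ua)\le\|a\|_\infty\qquad(a\in\mathbb R^m).
$$
The family of maximum norms is an example.

**Proposition 2.** *If $\mathcal N$ contains cubes, then for every system satisfying Assumption 1 and every $\bar v>0$,*
$$
\mathcal C^*_{\mathcal N}(\bar v)=\operatorname{cav}e^*(\bar v)=\operatorname{cav}\omega_\infty(\bar v).
$$

*Proof.* The function $\mathcal C^*_{\mathcal N}$ is an infimum of affine majorants of $e^*$. Together with (11), this gives $\mathcal C^*_{\mathcal N}\ge\operatorname{cav}e^*\ge\operatorname{cav}\omega_\infty$.

For the converse, let $E+Ls$ be a supporting line of $\operatorname{cav}\omega_\infty$ at $\bar v$. Then $\|x-x'\|_\infty\le2E+Ld_\infty(x,x')$ on $\mathcal A$. The continuous functions
$$
D_k(x,x')=\max_{0\le t\le k}e^{-t/k}\|Y_x(t)-Y_{x'}(t)\|
$$
increase to $d_\infty$. Thus the open sets $\{\|x-x'\|_\infty<2E+2\varepsilon+LD_k\}$ increase and cover $\mathcal A\times\mathcal A$. By compactness, one of them is the whole set.

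For this $k$, take $p=\infty$, $\tau=k$, $\mu=1/k$ and
$$
\Psi_i(g)=E+\varepsilon+\min_{x'\in\mathcal A}\{x_i'+L\|g-G(x')\|_{\mathcal H}\}.
$$
This map is $L$-Lipschitz and has error at most $E+\varepsilon$ on $\mathcal A$. Apply Lemma 4, and call the resulting latent norm $N_0$.

A fine finite net in the dual unit sphere embeds $N_0$ almost isometrically in a maximum norm. Hence there are $N\in\mathcal N$ and a linear $U$ with $(1-\varepsilon)N_0\le N(U\,\cdot)\le N_0$. Transport the design to the range of $U$. Extend the filter matrix by $-I$ on a complement, and extend the decoder by Theorem 1. The new designs have a fixed filter and satisfy
$$
\gamma_B\le1,\qquad\mathcal L\le\frac{L+\varepsilon}{1-\varepsilon},\qquad\mathcal E\le E+4\varepsilon,\qquad\bar{\mathcal R}\to0.
$$
Letting $\varepsilon\to0$ gives $\mathcal C^*_{\mathcal N}(\bar v)\le E+L\bar v$. ∎

## IV. Examples and Lower Bounds

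### A. An Oscillator with Rare Pulses

Let $\mathcal X$ be the closed unit disc, and consider
$$
\dot x_1=-\Omega x_2,\qquad\dot x_2=\Omega x_1,\qquad h(x)=x_2,\qquad\Omega=x_2^2+\eta(\|x\|)^2. \tag{12}
$$
We assume that $\eta$ is nondecreasing, that $0<\eta\le1$ on $(0,1]$, and that $\Omega$ is smooth. This is a harmonic oscillator that slows down when its output is small.

Here $\mathcal A=\mathcal X$. On the circle of radius $r>0$, the angle obeys $\dot\theta=r^2\sin^2\theta+\eta(r)^2$. The period is $2\pi/\nu$, where
$$
\nu=\eta(r)\sqrt{\eta(r)^2+r^2}
$$
is strictly increasing in $r$. Since $\dot\theta$ has time average $\nu$,
$$
\operatorname{mean}(x_2^2)=\nu-\eta(r)^2\le r\eta(r). \tag{13}
$$

**Lemma 5.** *For (12), $\|x-x'\|\le3d_\infty(x,x')$ on $\mathcal X$.*

*Proof.* Let $r\ge r'$ be the two radii and let $\Delta=d_\infty(x,x')$. Since $Y_x$ attains $r$, we have $\Delta\ge r-r'$. This settles the case $r'=0$.

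Otherwise, let $\theta,\theta'$ be the angles along the two orbits, and put $\alpha=(\theta+\theta')/2$ and $u=(\theta-\theta')/2$. Then $\alpha$ increases from $-\infty$ to $\infty$, $|du/d\alpha|\le1$, and
$$
\sin\theta-\sin\theta'=2\cos\alpha\sin u.
$$

*Suppose $r>r'$.* The periods differ, so $|\sin u|=1$ at arbitrarily early times. Changing $\alpha$ by at most $\pi/4$, we find a negative time at which both $|\cos\alpha|$ and $|\sin u|$ are at least $1/\sqrt2$. At that time,
$$
|r\sin\theta-r'\sin\theta'|\ge r|\sin\theta-\sin\theta'|-(r-r')\ge r' .
$$
Hence $\|x-x'\|\le(r-r')+2r'\le3\Delta$.

*Suppose $r=r'$ and $x\ne x'$.* The distance between the states is $2r|\sin u|>0$, and the absolute output difference is $|\cos\alpha|$ times this distance. If $|\cos\alpha(0)|\ge1/\sqrt2$, we are done.

Otherwise $\alpha(0)\in(\pi/4,3\pi/4)$ modulo $\pi$. The angle equations give
$$
\frac{d}{d\alpha}\log|\sin u|=\frac{2\sin\alpha\cos\alpha\cos^2u}{\sin^2\alpha\cos^2u+\cos^2\alpha\sin^2u+\eta(r)^2/r^2}.
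$$
This is at most $2\cot\alpha$ on $[\pi/4,\pi/2]$ and is nonpositive on $[\pi/2,3\pi/4]$. Since $\int_{\pi/4}^{\pi/2}2\cot\alpha\,d\alpha=\log2$, the distance has at most doubled since the last time that $\alpha\equiv\pi/4$ modulo $\pi$. It was then at most $\sqrt2\Delta$. Thus $\|x-x'\|\le2\sqrt2\Delta$. ∎

In particular, (12) is backward distinguishable and satisfies the assumptions of [11].

**Proposition 3.** *Consider (12) with $0<\bar v\le1/2$.*

*(a) For every $\varepsilon>0$, some design with a maximum latent norm has a componentwise certificate of at most $3\bar v+\varepsilon$. In particular, $e^*(\bar v)\le3\bar v$.*

*(b) If $r\in(0,1]$ and $2r\eta(r)\le\bar v^2$, then every design, of any order, has $\mathcal C_N\ge r$ for every inner-product norm $N$. The same lower bound holds for (3) and (5).*

*Proof.* Lemma 5 gives $\omega_\infty(s)\le3s$, so (a) follows from Proposition 2.

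For (b), let $x(s)$ run around the circle of radius $r$, and write $x_2(s)=\sum_kc_ke^{ik\nu s}$. The function $s\mapsto\Phi_BY_{x(s)}$ has Fourier coefficients $c_kH_k$, where
$$
H_k=\int_0^\infty e^{At}Be^{-ik\nu t}dt.
$$
The real and imaginary parts of $H_k$ each have norm at most $\gamma_B$. By Parseval's identity and (13),
$$
\operatorname{mean}N(\Phi_BY_{x(s)})^2\le2\gamma_B^2\,r\eta(r)\le\gamma_B^2\bar v^2 .
$$
So some $x$ with $\|x\|=r$ satisfies
$$
N(\Phi_BY_x)\le\gamma_B\bar v. \tag{14}
$$
Since $Y_{-x}=-Y_x$, Lemma 2 gives $N(\hat{\mathcal T}(\pm x))\le\gamma_I\bar{\mathcal R}+\gamma_B\bar v$. Therefore $\hat{\mathcal T}^*(0)$ is within $\mathcal C_N$ of both $x$ and $-x$, which forces $\mathcal C_N\ge r$. Lemma 3 transfers the bound to (3) and (5). ∎

**Table I.** Consequences of Proposition 3 for $0<\bar v\le1/2$. In every row, $e^*(\bar v)\le3\bar v$.

| $\eta(r)$ | Vector field | Every Euclidean certificate is at least |
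|---|---|---|
| constant, at most $\bar v^2/2$ | cubic, depending on $\bar v$ | $1$ |
| $r^k$, integer $k\ge2$ | fixed polynomial | $(\bar v^2/2)^{1/(k+1)}$ |
| $e^{-1/r}$ | fixed and smooth | $1/\log(2/\bar v^2)$ |

The value $1$ in the first row is the error of the constant estimate $\hat x=0$. For example, take $\eta=5\times10^{-5}$ and noise at $1\%$ of the peak output. No training, filter or Lyapunov matrix brings (3) below $1$, although KKL observers can achieve any componentwise bound above $0.03$.

**Remark 5.** The proof shows that the certified latent balls around $\hat{\mathcal T}(x)$ and $\hat{\mathcal T}(-x)$ intersect. The lower bound therefore remains valid if the Lipschitz estimate is replaced by exact verification of the decoder on those balls. The underlying principle, that operators from bounded signals into a Hilbert space are controlled by a mean square, is due to Grothendieck (see [21]).

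### B. Latent Norms without Cubes

The same oscillators show that the hypothesis of Proposition 2 is necessary. The first step of the proof is James's blocking argument [22], a standard tool in the theory of cotype [23].

**Proposition 4.** *Suppose $\mathcal N$ does not contain cubes. There is $q\ge5$, depending only on $\mathcal N$, such that for (12)*
$$
\mathcal C^*_{\mathcal N}(\bar v)\ge r/\sqrt2\qquad\text{whenever }0<\bar v\le\tfrac12,\quad 0<r\le1,\quad\eta(r)\le\bar v^q .
$$
*Thus $\mathcal C^*_{\mathcal N}(\bar v)\ge1/\sqrt2$ for the cubic system with $\eta\equiv\bar v^q$. For the fixed system with $\eta(r)=e^{-1/r}$, we have $\mathcal C^*_{\mathcal N}(\bar v)\ge1/(\sqrt2\,q\log(1/\bar v))$.*

*Proof.* Call $z_1,\dots,z_m$ *admissible* for $N$ if $N(\sum_ja_jz_j)\le\|a\|_\infty$ for all $a$. Let $\beta(m)\le1$ be the supremum of $\min_jN(z_j)$ over $N\in\mathcal N$ and admissible tuples.

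Suppose an admissible tuple has $\min_jN(z_j)\ge1-\varepsilon$, and let $\|a\|_\infty=|a_i|=1$. Then
$$
N\Bigl(\sum_ja_jz_j\Bigr)\ge2N(z_i)-N\Bigl(\sum_{j\ne i}a_jz_j-a_iz_i\Bigr)\ge1-2\varepsilon .
$$
Since $\mathcal N$ does not contain cubes, it follows that $\beta(m_0)<1$ for some $m_0$.

Next, $\beta(mm')\le\beta(m)\beta(m')$. To see this, split an admissible tuple of $mm'$ nonzero vectors into $m$ groups of size $m'$. In group $i$, let $u_i$ be a combination of largest norm with coefficients in $[-1,1]$. The $u_i$ are admissible, so $N(u_i)\le\beta(m)$ for some $i$. That group, divided by $N(u_i)$, is admissible. It therefore contains a vector of norm at most $\beta(m')N(u_i)$.

Taking powers of $m_0$, we obtain $q_0>0$ such that every $\bar v\in(0,1/2]$ admits an $m\le\bar v^{-q_0}$ with $\beta(m)\le\bar v/2$. Put $q=q_0+5$. If $\eta(r)\le\bar v^q$, then
$$
\nu\le2\eta(r)\le\frac{\bar v^2}{4m}.
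$$

On the circle of radius $r$, the function $|x_2|$ has period $\pi/\nu$. Between consecutive zeros, it exceeds $\bar v/2$ on at most one open interval. This interval has length at most $4\pi/\bar v^2\le\pi/(m\nu)$, because $\dot\theta\ge\bar v^2/4$ on it.

Choose states $x^1,\dots,x^m$ on this orbit at time spacing $\pi/(m\nu)$. The signals
$$
\Pi_j=Y_{x^j}\,\mathbf 1\{|Y_{x^j}|>\bar v/2\}
$$
are bounded by one and are nonzero on disjoint sets. Hence the vectors $\Phi_B\Pi_j/\gamma_B$ are admissible, and $N(\Phi_B\Pi_j)\le\gamma_B\bar v/2$ for some $j$. Since $|Y_{x^j}-\Pi_j|\le\bar v/2$, the state $x^j$ satisfies (14). As before, the componentwise certificate is at least $\|x^j\|_\infty\ge r/\sqrt2$. ∎

**Remark 6.** Proposition 4 applies to the $\ell^p$ norms for any fixed $p<\infty$, since they have finite cotype [23]. It also applies to the family of all norms in a fixed dimension, such as the order $n_z=5$ used for planar systems in [11]. Removing the gap requires both a different norm and a larger order.

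### C. The Reverse Duffing Oscillator

The first benchmark in [11] is
$$
\dot x_1=x_2^3,\qquad\dot x_2=-x_1,\qquad h(x)=x_1.
$$
Take $\mathcal X=\mathcal A=\{x_1^2/2+x_2^4/4\le c\}$ with $c\ge1$.

**Proposition 5.** *There is $C$, depending only on $c$, such that for $0<\bar v\le1$ and $\sqrt{\bar v}\le\mu\le1$,*
$$
(\mu\bar v)^{1/3}\le K_\mu(\bar v)\le C(\mu\bar v)^{1/3}.
$$
*Moreover, $\sqrt{\bar v}\le e^*(\bar v)\le\inf\mathcal C_0\le2C\sqrt{\bar v}$.*

*Proof.* Let $0<s\le1$. By conservation of energy, the states $(0,\pm s)$ have $|Y(t)|\le\min\{s^2,s^3t\}$. For this pair, $d_\infty\le2s^2$ and $d_\mu\le\sqrt2s^3/\mu$. The lower bounds follow from (11) with $s=\sqrt{\bar v}$ and from Lemma 1 with $s=(\mu\bar v)^{1/3}$.

For the upper bound, take any $x,x'$, and write $D=Y_x-Y_{x'}$ and $d=d_\mu(x,x')$. Then
$$
\int_0^{1/\mu}D^2\le\frac{e^2d^2}{2\mu},\qquad\int_0^{1/\mu}|D|\le\frac{2d}{\mu}. \tag{15}
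$$

Let $a=|x_2-x_2'|$, and suppose $a>4d/\mu$. By (15) and $\dot x_2=-x_1$, the second coordinates of the backward orbits stay at least $a/2$ apart on $[0,1/\mu]$. Since $|u^3-w^3|\ge|u-w|^3/4$, the derivative $\dot D$ has constant sign and $|\dot D|\ge a^3/32$ there. Thus $\int_0^{1/\mu}|D|\ge a^3/(128\mu^2)$, and so $a^3\le256\mu d$.

Let $b=|x_1-x_1'|$, and let $M=M(c)$ bound $|D|$ and $|\dot D|$. Then $|D|\ge b/2$ on $[0,b/(2M)]\subset[0,1/\mu]$. By (15), $b^3\le4e^2Md^2/\mu$.

Together, these estimates give
$$
\omega_\mu(s)\le C'\bigl(s/\mu+(\mu s)^{1/3}+(s^2/\mu)^{1/3}\bigr).
$$
The right side is concave in $s$, and its middle term dominates when $s\le\mu^2$. Lemma 1 now bounds $K_\mu$. Taking $\mu=\sqrt{\bar v}$ in Proposition 1 gives the last claim. ∎

On this benchmark, (3) can therefore reach the minimax order $\bar v^{1/2}$ by lowering the certified rate together with the noise. At any fixed rate $\mu\le1$, the best quadratic certificate has order $\bar v^{1/3}$.

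## V. Conclusion

For smooth autonomous systems on a compact forward-invariant set, the best quadratic Lyapunov certificate for a learned KKL observer is the quantity $K$ in (6). The bound of [11], once optimized, is within a factor of two of it. Exact filter gains do not close the gap to the achievable error, since every Euclidean certificate of the form (2) can be uninformative on a cubic planar oscillator.

Maximum norms of unrestricted dimension give the least concave majorant of the componentwise minimax error. A family of norms does so on every system exactly when it contains cubes. The order and verification effort needed to approach these optima remain to be determined.
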